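# Sequential Orthogonal Series Estimates Can Lose Density-Free Bayes Risk Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Making an orthogonal series density estimate recursive can destroy the consistency of the classification procedure derived from it. The Walsh functions are ordered so that, with truncation point $N(n)=\lfloor n^t\rfloor$, $0<t<1$, the nonrecursive procedure is Bayes risk consistent for all densities. For one pair of classes with disjoint supports, the error probability of the recursive procedure nevertheless tends to one along a subsequence. The extent of this failure is determined for systems whose partial sums are uniformly of weak type (1,1), with nondecreasing $N(n)\to\infty$ and $N(n)=o(n)$. The recursive procedure is density-free consistent in all such systems if and only if the empirical entropy of $N(1),\dots,N(n)$ stays bounded. It is consistent in all of them for densities in $L\log L$, and for $N(n)=\lfloor n^t\rfloor$ this integrability condition is sharp.**

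## I. Introduction

Suppose that $X_1,\dots,X_n$ are independent with density $f$ on $[0,1)$, and that $g_0,g_1,\dots$ is a complete orthonormal system of real functions, each of them bounded. Write

$$K_k(x,y)=\sum_{j=0}^k g_j(x)g_j(y),\qquad S_kf(x)=\int K_k(x,y)f(y)\,dy.$$

The estimate of Čencov [3] is

$$\tilde f_n(x)=\frac1n\sum_{i=1}^nK_{N(n)}(x,X_i).\tag{1}$$

Following the recursive kernel method of Wolverton and Wagner [15], Rutkowski [12] replaced it by

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{N(i)}(x,X_i).\tag{2}$$

Under growth restrictions on $N$, he proved that classification with (2) is Bayes risk consistent if the expansions of the class densities converge almost everywhere. For the Haar system this holds for all densities, so the consistency is *density-free*.

Almost everywhere convergence fails for some densities in both the trigonometric and the Walsh systems. These systems do satisfy the weak type inequality

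$$|\{x:|S_kf(x)|>\lambda\}|\le C_0\|f\|_1/\lambda\tag{3}$$

for all $k$, all $\lambda>0$ and all $f\in L^1$ [13], [17]. In a complete system, (3) gives convergence in measure, and we shall see that it makes classification with (1) density-free consistent. We ask whether the same is true of (2).

The mean of (2) is an average of partial sums:

$$E\hat f_n=\sum_kw_n(k)S_kf,\qquad w_n(k)=\frac{\#\{i\le n:N(i)=k\}}{n}.$$

In earlier work averaging appears as a remedy. The standard consistency theorem for series classifiers assumes square integrable densities [5, ch. 17], and Greblicki and Rutkowski [8] obtained density-free procedures by taking Cesàro means. Such means of Walsh series converge almost everywhere for all integrable functions, in Paley's order [13] and in Kaczmarz's order [7]. The negative results in [4, ch. 12] concern the $L^1$ error of (1).

It is also known that averaging an arbitrary sequence need not preserve convergence in probability [1], and that sums in weak $L^1$ can lose a logarithm [9], [14]. Those examples do not involve the nested projections of an orthonormal system. We know of no earlier system satisfying (3) in which averaging destroys convergence in measure.

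Theorem 2 below obtains such a system by reordering the Walsh functions. Thus the almost everywhere hypothesis of [12] cannot be relaxed to convergence in measure, even when $|g_j|=1$. Theorems 1 and 3 give matching positive and negative results in terms of the entropy

$$H_n=\sum_kw_n(k)\log\frac1{w_n(k)}.$$

Throughout, we take $C_0\ge1$ and assume that the nonnegative integers $N(n)$ satisfy

$$N(n)\le N(n+1),\qquad N(n)\to\infty,\qquad N(n)/n\to0.\tag{4}$$

## II. Pattern Classification Procedures

Consider two classes with prior probabilities $p_1,p_2>0$ and densities $f_1,f_2$. Put $D=p_1f_1-p_2f_2$ and let $L^*$ be the Bayes risk. Among $n$ independent labeled observations, let $n_k$ come from class $k$. Apply (2) to each class separately, obtaining $\hat f^{(1)}$ and $\hat f^{(2)}$. The *recursive procedure* decides for class 1 where

$$\hat D=\frac{n_1}{n}\hat f^{(1)}-\frac{n_2}{n}\hat f^{(2)}\ge0.$$

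The *nonrecursive procedure* uses (1) instead. We write $L_n$ for the error probability given the observations, and call a procedure consistent if $EL_n\to L^*$.

### A. Sufficient Conditions

*Theorem 1:* Assume (3) and (4).

a) The nonrecursive procedure is consistent for all $f_1,f_2$.

b) If $\sup_nH_n<\infty$, the recursive procedure is consistent for all $f_1,f_2$.

c) The recursive procedure is consistent whenever $\int f_k\log^+f_k<\infty$ for $k=1,2$.

*Proof:* The functional $\|u\|_0=\int\min(1,|u|)$ is subadditive. We have $n_k/n\to p_k$ and

$$L_n-L^*\le\int|D|\,1\{|\hat D-D|\ge|D|\}.$$

It therefore suffices to show that the expected $\|\cdot\|_0$ error in estimating a density $f$ tends to zero.

Fix $b\ge1$ and put $f'=f1\{f\le b\}$, $f''=f-f'$ and $\epsilon=\int f''$. Split the estimate into two sums, according as $f(X_i)\le b$ or $f(X_i)>b$. The mean of the first sum tends to $f'$ in $L^2$. Since $\iint K_k^2=k+1$, its integrated variance is at most

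$$b(N(n)+1)/n.\tag{5}$$

It remains to show that the second sum, denoted by $R_n$, satisfies $\limsup_nE\|R_n\|_0\to0$ as $b\to\infty$.

Inequality (3) extends to finite combinations of point masses at common Lebesgue points of the $g_j$, by shrinking intervals to those points. For (2) we have $R_n=\sum_kS_k\nu_k$, where $\nu_k$ is a discrete measure whose mass $\mu_k\le1$ has mean $\epsilon w_n(k)$. As in [14],

$$\|S_k\nu_k\|_0\le\int_0^1\min(1,C_0\mu_k/\lambda)\,d\lambda\le C_0\mu_k\log(e/\mu_k).$$

Jensen's inequality gives

$$E\|R_n\|_0\le C_0\epsilon\,(H_n+\log(e/\epsilon)).$$

This proves b). For (1) only one value of $k$ occurs, so the bound holds with $H_n$ replaced by zero. This proves a).

For c), interpolation between (3) and the $L^2$ bound gives $\|S_kf''\|_1\le C\|f''\|_{L\log L}$ uniformly in $k$ [17, ch. XII, sec. 4]. Hence $\sup_n\|ER_n\|_1\to0$ as $b\to\infty$.

To bound $R_n-ER_n$, split each kernel at $|K_k|=n$. By (3), $\int K_k^21\{|K_k|\le n\}\,dx\le2C_0n$. The truncated kernels therefore contribute integrated variance at most $2C_0\epsilon$. If $f(y)>b$, a further split at $nf(y)$ gives

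$$\int|K_k(x,y)|\,1\{|K_k|>n\}\,dx\le C_0\log(ef(y))+\frac{K_k(y,y)}{nf(y)}.$$

Consequently

$$E\|R_n-ER_n\|_1\le\sqrt{2C_0\epsilon}+2C_0\int_{f>b}f\log(ef)+\frac{2(N(n)+1)}n,$$

which proves c). ∎

### B. A Condition for Inconsistency

Both counterexamples use the following lemma. Let $r=1$ on $[0,\frac12)$ and $r=-1$ on $[\frac12,1)$, and put $\bar K_n=\sum_kw_n(k)K_k$.

*Lemma 1:* Assume (3) and (4). Let $Y_0=[\frac14,\frac12)$, and let $Y_1,Y_2,\dots\subset[0,\frac14)$ be disjoint intervals of decreasing length. Suppose that there are integers $\tau_l\to\infty$ and numbers $a_l>0$ such that $g_0,\dots,g_{N(2\tau_l)}$ are constant on $Y_l$ and, for $y\in Y_l$,

$$\max_{\tau_l\le n\le2\tau_l}|\{x:r(x)\bar K_n(x,y)>-a_l\}|\to0.\tag{6}$$

Let $\epsilon_0,\epsilon_1,\dots$ be positive with sum one, and suppose that

$$\epsilon_la_l|Y_{l-1}|\to\infty,\qquad\tau_l\sum_{k>l}\epsilon_k\to0.\tag{7}$$

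Take $f_1=\sum_l\epsilon_l1_{Y_l}/|Y_l|$, and take $f_2$ uniform on $[\frac12,1)$. Then $L^*=0$, while the recursive procedure has $\limsup EL_n=1$ for all positive priors.

*Proof:* Consider (2) for $n\in[\tau_l,2\tau_l]$ observations from $f_1$. With probability tending to one, no observation falls in any $Y_k$ with $k>l$. By (5), the observations in $Y_0,\dots,Y_{l-1}$ contribute a function with expected squared $L^2$ norm $O(1/|Y_{l-1}|)$.

The observations in $Y_l$ contribute a function with mean $\epsilon_l\bar K_n(x,y)$, where $y\in Y_l$. Its variance $v(x)$ is at most $\epsilon_ln^{-2}\sum_iK_{N(i)}(x,y)^2$. By (3),

$$\|v\|_0\le n\int_0^1\frac{C_0\sqrt{\epsilon_l}}{n\sqrt\lambda}\,d\lambda=2C_0\sqrt{\epsilon_l}\to0.$$

Thus (6) and (7) give $r\hat f_n\to-\infty$ in the measure $dx\,dP$ as $l\to\infty$, uniformly over these $n$. The estimate of $f_2$ has bounded expected squared $L^2$ norm.

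For the total sample size $\lfloor3\tau_l/(2p_1)\rfloor$, we have $n_1\in[\tau_l,2\tau_l]$ with probability tending to one. Along these sizes $E|\{r\hat D\ge0\}|\to0$. Every point with $r\hat D<0$ is misclassified. Since $p_1f_1+p_2f_2$ is a fixed integrable function, $EL_n\to1$ along these sizes. ∎

### C. A Rearranged Walsh System

*Theorem 2:* There are an ordering of the Walsh functions satisfying (3), and densities $f_1$ on $[0,\frac12)$ and $f_2$ on $[\frac12,1)$, with the following property. For every $t\in(0,1)$ and all positive priors, the recursive procedure with $N(n)=\lfloor n^t\rfloor$ has $\limsup EL_n=1$.

By Theorem 1, the nonrecursive procedure with the same system and the same $N$ is density-free consistent. For $t<1/2$ the growth restrictions of [12] also hold.

The idea is to make each partial sum a combination of a few martingale-type projections, with a filtration that changes from one partial sum to another. We first work on a finite group $G\cong\mathbb Z_2^d$ with its uniform probability.

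A *flag* is a chain of subgroups $\{0\}=V_0\subset\dots\subset V_d=\hat G$, each of index two in the next. A set $\Lambda\subset\hat G$ *splits* a coset if it contains some but not all of that coset. Call $\Lambda$ *simple* if there is a flag such that, for each $i$, $\Lambda$ splits at most two cosets of $V_i$.

Simplicity is preserved by translation and by passage to a larger group. In binary coordinates, the strings with a given number of leading zeros form a flag. Its cosets are specified by prefixes, so lexicographic intervals are simple. A coset, with or without a smaller coset removed, becomes such an interval after a translation and a choice of coordinates. It can therefore be ordered so that all its initial segments are simple.

The next lemma uses the Calderón–Zygmund decomposition with several frequencies, an idea found in [10] and [16].

*Lemma 2:* The Fourier projection $S_\Lambda$ onto a simple set satisfies (3) with constant 5.

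*Proof:* We may assume $\|f\|_1\le\lambda$. The cosets of the annihilators $V_i^\perp$ form a dyadic filtration of $G$. Let $Q$ range over the maximal cosets on which the average of $|f|$ exceeds $\lambda$. These averages are at most $2\lambda$, we have $\sum|Q|\le\|f\|_1/\lambda$, and $|f|\le\lambda$ outside $\bigcup Q$.

If $Q$ is a coset of $V_i^\perp$, there is an orthogonal expansion $f1_Q=\sum_Cc_C\xi_C1_Q$. Here $C$ runs over the cosets of $V_i$, $\xi_C\in C$, and $|c_C|$ is at most the average of $|f|$ on $Q$. The spectrum of $\xi_C1_Q$ lies in $C$, so $S_\Lambda$ fixes or annihilates this term unless $C$ is split.

Let $u=f$ outside $\bigcup Q$, and on each $Q$ let $u$ be the sum of the at most two split terms. Then $S_\Lambda f=S_\Lambda u$ outside $\bigcup Q$, and $\|u\|_2^2\le4\lambda\|f\|_1$. Chebyshev's inequality completes the proof. ∎

*Lemma 3:* For each integer $b\ge2$ there are a group $G\cong\mathbb Z_2^d$, an ordering of $\hat G\setminus\{0\}$, a nondecreasing family of initial segments $\Lambda_\alpha$, $0\le\alpha<1$, and a set $\Omega\subset G\setminus\{0\}$ of probability $1-O(1/b)$, with two properties.

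a) Every initial segment is a disjoint union of three simple sets.

b) For every nonnegative Lipschitz function $\kappa$ on $[0,1]$ and every $x\in\Omega$,

$$\int_0^1\kappa(\alpha)\sum_{\xi\in\Lambda_\alpha}\xi(x)\,d\alpha\le-\frac b2\min\kappa+C(\max\kappa+\operatorname{Lip}\kappa).\tag{8}$$

The constants are absolute.

*Proof:* Put $m=b^4$, let $q\ge m^2$ be a power of two, and put $\rho=q/(q-1)$.

*Two families of subgroups.* Call $z=(z_1,z_2,z_3)\in\mathbb F_q^3$ *generic* if $z_1z_2\ne0$. For such $z$ put

$$h(z)=(-1)^{\operatorname{Tr}(z_1z_3/z_2^2)},$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Like Dillon's partial spread functions [6], $h$ is constant along lines through the origin. Let $\mathcal L$ consist of the $q(q-1)/2$ such lines on which $h=-1$.

For $s\in\mathbb F_q\setminus\{0\}$ define

$$A_s=\{z:z_1=sz_2^2\},\qquad\psi_s(z)=(-1)^{\operatorname{Tr}(sz_3)},\qquad A_s'=A_s\cap\ker\psi_s.$$

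Squaring is additive, so $A_s$ and $A_s'$ are subgroups, of indices $q$ and $2q$. A generic $z$ lies in exactly one $A_s$, and there $\psi_s(z)=h(z)$. Consequently it lies in exactly one member of

$$\mathcal B=\{A_s':s\ne0\}\cup\mathcal L.$$

This member is an $A_s'$ if $h(z)=1$, and a line if $h(z)=-1$.

Give each $A_s'$ the probability $1/(2(q-1))$ and each line the probability $1/(q(q-1))$. These sum to one. For every member of $\mathcal B$, its probability times its index equals $\rho$.

*A tree.* Form a rooted tree in which every internal node has one child for each member of $\mathcal B$. A path ends at depth $m$, or as soon as it has used $b$ more lines than groups $A_s'$. Write $|v|$ for the depth of $v$, and $vs$ for its child labeled $A_s'$.

Let $G$ be the product of copies of $\mathbb F_q^3$, one for each internal node, with elements $x=(x_v)$. Identify $\hat G$ with $G$ through the trace pairing. Let $G_v$ be the subgroup defined by $x_u\in B$ whenever the path to $v$ leaves $u$ by the edge $B$. Put

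$$G_{v,s}=G_v\cap\{x_v\in A_s\},\qquad C_{v,s}=G_{vs}^\perp\setminus G_{v,s}^\perp.$$

Thus $C_{v,s}$ is the coset of characters that agree with $\psi_s(x_v)$ on $G_{v,s}$, and

$$\sum_{\xi\in C_{v,s}}\xi(x)=q\,[G:G_v]\,1_{G_{v,s}}(x)\,\psi_s(x_v).\tag{9}$$

*The ordering.* Use a binary basis to identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Traverse the tree depth first, taking the children $vs$ in increasing order of $s$ and then the lines. Write $u\prec v$ if the visit to $u$ ends before the visit to $v$ ends. The sets

$$P_{v,s}=\{\xi:\xi_u=0\text{ for all }u\prec v,\ \xi_v\ne0,\ \xi_{v,3}=s\},\qquad s\in\mathbb F_q,$$

partition $\hat G\setminus\{0\}$. A character in $C_{v,s}$ has nonzero coordinates only at $v$ and its ancestors, and has $\xi_{v,3}=s$. Hence $C_{v,s}\subset P_{v,s}$.

List the characters during the traversal by the following rules:

- On entering $vs$, list $C_{v,s}$.
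- On leaving $vs$, list $P_{v,s}\setminus C_{v,s}$.
- At the end of the visit to an internal node $v$, list $P_{v,0}$.

Each of these sets is a coset, possibly with a smaller coset removed. Order it so that its initial segments are simple.

*Property a).* At any moment the characters listed so far fall into three disjoint parts: the completed sets $P_{v,s}$, the completed sets $C_{v,s}$ whose $P_{v,s}$ is incomplete, and an initial segment of the set being listed. The third part is simple.

The sets in the second part belong to a single path of the tree. They are therefore differences of members of one chain of subgroups. Refine this chain to a flag. A nonzero coset of $V_i$ lies in a single difference $V_{j+1}\setminus V_j$, so it is not split. Thus the second part is simple.

For the first part, write $\xi$ as a binary string. Take the nodes in the order $\prec$, and begin each node with the digits of $\xi_{v,3}$, the most significant first. For each $v$, the completed values of $s$ form either all of $\mathbb F_q$ or an interval $\{1,\dots,s'\}$, possibly empty. A nonzero prefix determines the first node $v$ with $\xi_v\ne0$. Its coset can be split only if the prefix ends inside $\xi_{v,3}$ and agrees there with $s'$. So at most one nonzero prefix of each length gives a split coset, and the first part is simple.

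*Property b).* Give the root the interval $[0,1)$. Divide the interval $\Delta_v$ of each internal node among its children, in the order of traversal and according to their probabilities. Then $|\Delta_v|[G:G_v]=\rho^{|v|}$. For $\alpha$ in the interval of a leaf, let $\Lambda_\alpha$ be the set that has been listed while that leaf is visited.

Given $x\in G$, start at the root $v_0$. As long as $v_i$ is internal and $x_{v_i}$ is generic, move along the unique edge whose subgroup contains $x_{v_i}$. Each step examines a new independent coordinate. That coordinate fails to be generic with probability at most $2/q$, and otherwise $h(x_{v_i})$ is a fair sign.

Let $\Omega$ be the event that this path reaches a leaf with $\sum_ih(x_{v_i})=-b$. By the reflection principle, its complement has probability at most $2m/q+O(b/\sqrt m)=O(1/b)$.

Fix $x\in\Omega$. Apart from $P_{v_0,0}$, which is listed last, every $P_{v,s}$ is invariant under changes of $\xi_{v_0,1}$. Since $x_{v_0,1}\ne0$, its characters sum to zero at $x$. Only the second part of $\Lambda_\alpha$ contributes, and it contains $C_{v,s}$ exactly when $\alpha\in\Delta_{vs}$.

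The point $x$ lies in $G_v$ only for nodes $v$ on its path. By (9), the integral in (8) equals

$$\frac12\sum_i\rho^{i+1}\kappa_i\,h(x_{v_i}),$$

where $\kappa_i$ is the average of $\kappa$ over a subinterval of $\Delta_{v_i}$. For $i\ge1$ these subintervals lie in $\Delta_{v_1}$, whose length is at most $1/q$. There are at most $m$ terms, and $\rho^{i+1}=1+O(m/q)$. Replacing every $\rho^{i+1}\kappa_i$ by one value of $\kappa$ on $\Delta_{v_1}$ thus changes the sum by $O(\max\kappa+\operatorname{Lip}\kappa)$. Since the signs add up to $-b$, (8) follows. ∎

*Proof of Theorem 2:* Let $\omega_0,\omega_1,\dots$ be the Walsh functions in Paley's order. Then $\omega_1=r$, and $|\sum_{j<k}\omega_j(x)|\le2/x$ for all $k$ [13]. We change the order in stages, starting with $M_0=1$ and $Y_0=[\frac14,\frac12)$.

At stage $l$ put $\epsilon_l=e^{-M_{l-1}}$. Choose $b$ so large that $a_l=\sqrt b$ satisfies $\epsilon_la_l|Y_{l-1}|\ge l$, and apply Lemma 3. Choose $c$ with $2^c\ge16M_{l-1}$, and identify $G$ with the binary digits $c+1,\dots,c+d$ of $x$. The functions $r\xi$, $\xi\ne0$, are then the $\omega_j$ with indices in

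$$\Gamma=\{1+2^ci:0<i<2^d\}.$$

Let $M=M_l>2^{c+d}$ be a large power of two. Remove these functions and reinsert them, in the order of Lemma 3, between $\omega_{M-1}$ and $\omega_{2M}$. Do this so that for $M\le j<2M$ those preceding $\omega_j$ correspond to $\Lambda_{j/M-1}$. Put $Y_l=[1/(32M),1/(16M))$.

Different stages affect disjoint ranges of indices. An initial segment of the resulting system is therefore an interval $[0,k)$, less $[0,k)\cap\Gamma$, together with a translate of an initial segment from Lemma 3, for a single stage. Its projection is a signed sum of five projections onto simple sets. Lemma 2, applied after conditioning $f$ on finitely many digits, gives (3).

Fix $0<t\le1$, and put $N(n)=\lfloor n^t\rfloor$ and $\tau_l=\lceil(2M)^{1/t}\rceil$. Then $N(2\tau_l)\le8M$, so $g_0,\dots,g_{N(2\tau_l)}$ equal one on $Y_l$. Let $y\in Y_l$, let the digits of $x$ lie in $\Omega$, and let $\tau_l\le n\le2\tau_l$.

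For $k>2^{c+d}$, the kernel $K_k(x,y)$ is a Paley partial sum plus

$$r(x)\Big(1+\sum_{\xi\in\Lambda}\xi(x)\Big),$$

where $\Lambda$ is the set already reinserted. We have used $\sum_{\xi\ne0}\xi(x)=-1$. Except for a number of positions bounded independently of $M$, the set $\Lambda$ is empty for $k<M$, equals $\Lambda_{k/M-1}$ for $M\le k<2M$, and is all of $\hat G\setminus\{0\}$ for $k\ge2M$.

Each position $k\le2M$ has weight $w_n(k)=O_t(1/M)$. The positions in $[(1+\alpha)M,(1+\alpha')M)$, where $0\le\alpha<\alpha'\le1$, have total weight $\int_\alpha^{\alpha'}\kappa+O_t(1/M)$, with

$$\kappa(\alpha)=\frac{M^{1/t}}{nt}(1+\alpha)^{1/t-1}.$$

The quantities $\max\kappa$, $1/\min\kappa$ and $\operatorname{Lip}\kappa$ are bounded in terms of $t$ alone. Hence (8) gives

$$r(x)\bar K_n(x,y)\le\frac2x-c_tb+C_t\Big(1+\frac{B_l}{M}\Big).$$

Here $c_t,C_t>0$ depend only on $t$. The number $B_l$ accounts for the early positions, the exceptional positions and the finitely many steps of $\Lambda_\alpha$. It depends on neither $M$ nor $t$.

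Choose $M_l\ge B_l$. Then (6) and (7) hold for every fixed $t$. With $\epsilon_0=1-\sum_{l\ge1}\epsilon_l>0$, Lemma 1 applies to each $t<1$. Neither the ordering nor the densities depend on $t$. ∎

### D. Sharpness of Theorem 1

*Theorem 3:* Let $N$ satisfy (4) and $\sup_nH_n=\infty$. Then there are a complete orthonormal system of step functions satisfying (3), and densities with disjoint supports, for which the recursive procedure has $\limsup EL_n=1$.

Suppose in addition that $N(n)=\lfloor n^t\rfloor$, $0<t<1$, and that $\varphi\ge0$ is nondecreasing with $\varphi(u)=o(\log u)$ as $u\to\infty$. Then the system and densities can be chosen with $\int f_k\varphi(f_k)<\infty$ for $k=1,2$.

*Proof:* We change the Haar basis in finite blocks. The use of a Haar matrix to mix basis functions goes back to Olevskii [11]. Projections onto sets of Haar functions are martingale transforms, so they satisfy (3) with an absolute constant [2]. Their kernels are bounded by $1+2/|x-y|$.

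After each stage, the functions constructed will have the same span as a finite set of Haar functions, which we call *used*. Begin stage $l$ by appending the first unused Haar function. This ensures completeness. Let $J$ be the number of functions now defined.

Choose $\tau=\tau_l$ with $H_\tau$ sufficiently large in terms of $l$ and the earlier stages. Since $H_\tau\le\log\tau$, the integer $\tau$ is also large. Put $w_k=w_\tau(k)$ and $\mathcal K=\{k\ge J:w_k>0\}$. Note that $w_k\ge1/\tau$ on $\mathcal K$.

*A tree adapted to the weights.* Split $\mathcal K$ repeatedly until only singletons remain. Each block $I$ with at least two elements is cut into an initial part $I^-$ and a final part $I^+$ so as to maximize

$$m_I=\min(w(I^-),w(I^+)).$$

Let $a$ be a weighted median of $I$. The cuts next to $a$ show that $w(I)-w_a\le2m_I$. This has two consequences.

First, for any $k$ and $\mu>0$,

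$$\#\{I\ni k:\mu\le m_I<2\mu\}\le4.\tag{10}$$

Indeed, the children of these blocks that omit $k$ are disjoint, and each has weight at least $\mu$. They all lie in the largest such block, whose weight without its median is below $4\mu$.

Second, $w(I)\le4m_I$ unless one index carries more than half the weight of $I$. In that case the cut is adjacent to this index, so it can happen at most twice for each index. Thus $\sum_Iw(I)\le4+4\sum_Im_I$. The left side is the weighted sum of the depths of the leaves. The entropy bound for binary prefix codes gives $H_\tau\le J+1+\log2\,\sum_Iw(I)$. For large $H_\tau$ we conclude that

$$\sum_Im_I\ge H_\tau/4.\tag{11}$$

*A space of functions with small supports.* Put

$$\chi_I=\frac{1_{I^-}}{w(I^-)}-\frac{1_{I^+}}{w(I^+)}.$$

Add a symbol $*$, regarded as containing every index, with $m_*=w(\mathcal K)$ and $\chi_*=1/m_*$. These functions form an orthogonal basis of $L^2(\mathcal K,w)$, and

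$$\|\chi_I\|_1\le2,\qquad\|\chi_I\|_\infty=1/m_I,\qquad1/m_I\le\|\chi_I\|_2^2\le2/m_I.$$

Let $\delta=\tau^{-4}$. Choose disjoint dyadic intervals $Z_I\subset[2^{-l-2},2^{-l-1})$ with

$$c_I:=\delta\|\chi_I\|_2/|Z_I|^{1/2}\in(2^{-1/2},1].$$

This is possible because there are at most $\tau$ of them and $\delta^2\le|Z_I|\le4\delta^2\tau$. Let $Y_l$ be the left half of $Z_*$. Let $\eta_I$ equal $1$ on the left half of $Z_I$, $-1$ on its right half, and zero elsewhere. Denote the span of the $\eta_I$ by $\mathcal F$.

The map $\chi_I\mapsto c_I\eta_I/\delta$ is an isometry onto $\mathcal F$. Let $e_k$ be the image of $1_{\{k\}}/\sqrt{w_k}$, and let $\Pi_k$ be the projection onto the $e_j$ with $j\le k$. Then

$$\Pi_k\frac{\eta_I}{|Z_I|}=\sum_{I'}b^k_{II'}\frac{\eta_{I'}}{|Z_{I'}|},\qquad b^k_{II'}=\frac{c_I}{c_{I'}\|\chi_I\|_2^2}\sum_{j\le k}w_j\chi_I(j)\chi_{I'}(j).$$

We have $|b^k_{II'}|\le3$. By orthogonality, $b^k_{II'}=0$ unless $I'=I$ or $k\in I'$.

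For $I\ne*$, the sum $\sum_{j\le k}w_j\chi_I(j)$ rises from zero to one across $I^-$ and returns to zero across $I^+$. Therefore

$$b^k_{*I}\ge0,\qquad\sum_kw_kb^k_{*I}\ge\frac{w(I^-)}{2\sqrt2}\ge\frac{m_I}3.\tag{12}$$

*A second space.* For $I\ne*$, take an arc $Q_I$ whose length is the power of two in $(m_I/2,m_I]$. Starting at zero, lay these arcs end to end around the circle $[0,1)$. By (11),

$$\sum_I1_{Q_I}\ge H_\tau/8-1.\tag{13}$$

Each arc is a union of dyadic cells whose common length lies in $(1/(2\tau),1/\tau]$.

Put $\beta=2^{-l}$. On each cell let $\sigma=\beta-1$ on the leftmost fraction $\beta$, and $\sigma=\beta$ elsewhere. The Haar expansion of $\sigma$ on a cell has $l$ terms, with sup norms $\beta,2\beta,\dots,2^{l-1}\beta$. Let $\mathcal E$ be the span of all the Haar functions that occur. For large $\tau$, these functions and the $\eta_I$ are distinct and unused.

The functions

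$$u_I=-r\sigma1_{Q_I}/|Q_I|,\qquad u_*=0,$$

belong to $\mathcal E$. Every Haar projection of $u_I$ is bounded in absolute value by $1_{Q_I}/|Q_I|$.

*The new functions.* On $\mathcal F\oplus\mathcal E$ define $B(\eta_I/|Z_I|)=u_I$, with $B=0$ on $\mathcal E$. The operator $U=\exp(B-B^*)$ is orthogonal. Put $g_k=Ue_k$ for $k\in\mathcal K$. After these, list the images under $U$ of the normalized Haar functions spanning $\mathcal E$.

Fill the vacant positions with other unused Haar functions supported in $[\frac12,1)$. Append more such functions until the stage extends past $N(2\tau)$. All functions defined so far are constant on $Y_l$.

*The weak type inequality.* A partial sum ending in this stage is a Haar projection plus $U\Pi U^*$. Here $\Pi$ is zero, or some $\Pi_k$, or the projection onto $\mathcal F$ and some of the Haar functions in $\mathcal E$. With $\Theta=B\Pi-\Pi B$, Taylor's formula gives

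$$U\Pi U^*=\Pi+\Theta+\Theta^*+R,\qquad\|R\|\le8\|B\|^2.$$

These are operator norms on $L^2$, and

$$\|B\|^2\le\sum_{I\ne*}|Z_I|/|Q_I|\le8\delta^2\tau^3.$$

If $\|f\|_1\le1$, its projections onto $\mathcal F$ and $\mathcal E$ have $L^2$ norms at most $1/\delta$ and $\sqrt{2^{l+1}\tau}\le\tau$. Since $\Theta^*$ vanishes on $\mathcal F$,

$$\|(\Theta^*+R)f\|_2=O(\delta\tau^3)=O(1/\tau).\tag{14}$$

It remains to treat $\Pi+\Theta$. If $\Pi=\Pi_k$, then $\Theta=B\Pi_k$ and

$$(\Pi+\Theta)f=\sum_I\langle f,\eta_I\rangle\sum_{I'}b^k_{II'}\Big(\frac{\eta_{I'}}{|Z_{I'}|}+u_{I'}\Big).$$

Since $\sum_I|\langle f,\eta_I\rangle|\le1$, the terms with $I'=I$ have total $L^1$ norm at most 6. The remaining terms are bounded by

$$3\sum_{I'\ni k}\frac{1_{Z_{I'}}}{|Z_{I'}|}+3\sum_{I'\ni k,\ I'\ne*}\frac{1_{Q_{I'}}}{|Q_{I'}|}.$$

The lengths here are powers of two, and by (10) each occurs a bounded number of times. This function can therefore exceed $\lambda$ only on those sets whose lengths are $O(1/\lambda)$, and their total measure is $O(1/\lambda)$.

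If the range of $\Pi$ contains $\mathcal F$, then $\Pi$ is a Haar projection and $\Theta f=\sum_I\langle f,\eta_I\rangle(u_I-\Pi u_I)$ has $L^1$ norm at most one. Thus (3) holds with an absolute constant.

*The mean kernel.* Let $y\in Y_l$ and $\tau\le n\le2\tau$. The contribution of $\Theta$ to a kernel at $y$ is $\sum_Ib^k_{*I}u_I$ when $\Pi=\Pi_k$, and is zero in the other cases. Since $w_n(k)\ge w_k/2$, (12) and (13) show that its contribution to $r\bar K_n(\cdot,y)$ is at most

$$-\frac\beta6\Big(\frac{H_\tau}8-1\Big)$$

on the set $\{\sigma=\beta\}$, which has measure $1-\beta$.

The other contributions are bounded in measure as $H_\tau\to\infty$:

- The kernels with $k<J$ are fixed and bounded.
- The Haar projections contribute at most $1+2/|x-y|$.
- The kernels of the $\Pi_k$ vanish outside $\bigcup Z_I$, whose measure tends to zero.
- The terms in (14) are small in $L^2$.

So with $a_l=\beta H_\tau/100$ and $H_\tau$ large, the measure in (6) is at most $2\beta$.

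Set $\epsilon_l=l/(a_l|Y_{l-1}|)$. Taking $H_\tau$ larger still, we can ensure $\epsilon_l\le2^{-l-1}/\tau_{l-1}$, where $\tau_0=1$. Give the remaining mass to $\epsilon_0$. Then (7) holds, and Lemma 1 proves the first assertion.

For $N(n)=\lfloor n^t\rfloor$ all the weights $w_k$ are $O(\tau^{-t})$, so $H_\tau\ge t\log\tau-O(1)$. We can therefore also ensure $\epsilon_l\varphi(2\tau^8)\le2^{-l}$. Since $|Y_l|\ge\tau^{-8}/2$, this gives $\int f_1\varphi(f_1)<\infty$. The density $f_2$ is bounded. ∎

## III. Concluding Remarks

Theorem 1 suggests a simple repair. Replace $N(n)$ by $N(2^{\lfloor\log_2n\rfloor})$, so that the number of terms changes only when the sample size doubles. The weights of the successive epochs decay geometrically into the past, and $H_n$ is bounded. The procedure remains recursive and is density-free consistent in every system satisfying (3).

The kernel estimate in the proof of Theorem 2 includes $t=1$. For the density $f_1$ of that theorem, the intervals before $Y_l$ contribute at most $|Y_{l-1}|^{-1/2}$ in $L^2$ to $\tau_l^{-1}\sum_{k=1}^{\tau_l}S_kf_1$. The later intervals contribute at most $(\tau_l+1)\sum_{k>l}\epsilon_k$ uniformly. Hence, in this ordering of the Walsh system, every integrable function has an expansion converging in measure, while the Cesàro means of one such expansion are unbounded in measure.

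The last formula in [12] indexes $N$ by position in the whole learning sequence, rather than by position within a class. This is a slightly different procedure. All three theorems hold for it too, by the same proofs applied to $n^{-1}\sum_i1\{X_i\text{ is from class }k\}K_{N(i)}(x,X_i)$, with $p_kf_k$ in place of $f$.

The systems of Theorem 3 depend on $N$ and $\varphi$ and are not uniformly bounded. We have not shown that the entropy condition and the class $L\log L$ remain sharp among rearrangements of the Walsh system.
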